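# Recovering power-law kinetics from two closed-loop decay rates of a dispersed flow reactor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an isothermal dispersed flow tubular reactor with known transport parameters. It is controlled by proportional feedback from a sensor at the inlet, with a gain in $[0,\frac12]$. We ask what the exponential decay rates of the closed loop reveal about the reaction. For the rate law $kC^n$ and a known feed, the exact rates at any two gains determine both $n>0$ and $k>0$, even if the steady state has a dead zone. We also describe all attainable pairs of rates. For an unknown nondecreasing law with a priori bounds on its first two derivatives, the set point and the rates at any $N$ gains determine the law on the range of steady-state concentrations, with a worst-case error of exact order $N^{-2}$. If the sensor is moved to the outlet, the linearized spectra for all gains do not even distinguish a law that is convex on that range from a concave one.

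**Novelty statement.**

- Two decay rates are shown to determine a power law globally, and the range of the data map is found.
- For general rate laws with a Lipschitz derivative, matching upper and lower error bounds are proved, both for finitely many gains and for noisy rates.
- Convex and concave laws with the same conversion and the same outlet-feedback spectra are constructed.

## 1 Introduction

Boundary feedback in tubular reactors is usually designed to make the concentration settle at a prescribed profile. The speed of settling is a time constant that can be measured, and it depends on the reaction. It is therefore natural to ask whether the kinetics can be recovered by changing the gain and recording this constant.

Yevgenieva, Zuyev and Benner [1] studied a dispersed flow tubular reactor (DFTR) with a reaction of order $n$, under inlet feedback with gain $\alpha\in[0,\frac12]$. Their lower bound for the decay rate does not involve the reaction, and they tabulated numerical rates for several $n$ and $\alpha$. A later paper with Prieur [2] improves the bound, for $n>1$ and under smallness assumptions, to the principal eigenvalue of the reactor without reaction. Here we study the inverse problem of reading the kinetics from such a table. We are not aware of earlier work on it.

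The closest results belong to inverse Sturm–Liouville theory, which goes back to Borg [3] and Marchenko [4]. McLaughlin and Rundell [5] proved that a regular potential is determined by one eigenvalue of fixed index, known for infinitely many boundary conditions. Marletta and Weikard [6] estimated the error when the first $N$ eigenvalues of two spectra are known. Reaction terms have also been recovered from whole time traces of solutions [7, 8]. Our data consist of principal eigenvalues only, and for $n<1$ the potential is singular whenever there is a dead zone [9].

The main results are Theorems 4.4 and 4.5, which show that two gains suffice for power laws and describe the attainable data. They rest on the observation that the linearization potentials of two different orders cross at most once. Theorem 4.6 treats general laws and is a sharp quantitative counterpart of [5] for this model. Theorem 4.7 shows that the position of the sensor matters.

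## 2 Basic notations and auxiliary results

We fix $b>0$ and write $\|\cdot\|$ for the norm of $L^2(0,1)$. For measurable $q:[0,1]\to[0,\infty]$, $h\ge0$ and $\psi\in H^1(0,1)$, put
$$
Q_{q,h}[\psi]=\int_0^1(\psi'^2+q\psi^2)\,dx+h\psi(0)^2+\tfrac b2\psi(1)^2,\qquad \mu(q,h)=\inf_{\|\psi\|=1}Q_{q,h}[\psi],
$$
with the convention $\infty\cdot0=0$.

We call $q$ a *potential* if it is continuous as a map into $[0,\infty]$ and the set $I(q)=\{q<\infty\}$ is either $[0,1]$, or an interval $[0,a)$ with $0<a\le1$ and $\int_0^aq=\infty$. For a potential, the infimum is attained by a unique nonnegative function, the *ground state*. It vanishes outside $I(q)$. On $I(q)$ it is positive and solves
$$
-\psi''+q\psi=\mu\psi,\qquad \psi'(0)=h\psi(0).
$$
These facts follow from the direct method, the identity $Q[|\psi|]=Q[\psi]$, and uniqueness for linear ODEs. They imply that $\mu(q,h)$ is strictly increasing in $h$ and in $q$.

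**Lemma 2.1.** *Let $q$ be a potential and let $q_j:[0,1]\to[0,\infty]$ be measurable.*

*(a) If $q_j\to q$ pointwise, then $\liminf\mu(q_j,h)\ge\mu(q,h)$.*

*(b) If $q_j\to q$ uniformly on compact subsets of $I(q)$, then $\limsup\mu(q_j,h)\le\mu(q,h)$.*

*Proof.* Part (a) follows from the compact embedding $H^1\subset C[0,1]$ and Fatou's lemma. For (b), test with $(\psi-\varepsilon)_+$, where $\psi$ is the ground state of $q$, and let $\varepsilon\to0$. ∎

We also use two classical theorems.

**Theorem 2.2 (transformation operator [4, Section 1.2]).** *Let $q\in C[0,1]$, and let $\varphi(s,\mu)$ solve $-\varphi''+q\varphi=\mu\varphi$ with $\varphi(0)=1$, $\varphi'(0)=b/2$. Then*
$$
\varphi(s,\omega^2)=\cos\omega s+\int_0^sG(s,t)\cos\omega t\,dt,\qquad\omega\in\mathbb C,
$$
*where the $C^1$ norm of $G$ on $\{0\le t\le s\le1\}$ is bounded in terms of $b$ and $\max|q|$.*

**Theorem 2.3 (Borsuk–Ulam, see [10]).** *A continuous map from the boundary of the cube $[-1,1]^{d+1}$ to $\mathbb R^d$ takes equal values at some pair of opposite points.*

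## 3 Description of the model

The reactor of [1] has length $l$, flow velocity $v$, dispersion coefficient $D_{ax}$, steady feed concentration $\bar u$, and reaction rate $kC^n$. We regard $l,v,D_{ax},\bar u$ as known. Measure length, time and concentration in the units $l$, $l^2/D_{ax}$ and $\bar u$, and let $b=vl/D_{ax}$ be the Péclet number. The closed loop becomes
$$
\begin{aligned}
&c_t=c_{xx}-bc_x-f(c),\qquad 0<x<1,\\
&c(0,t)-\tfrac1bc_x(0,t)=1+\alpha\big(c(0,t)-\bar c(0)\big),\qquad c_x(1,t)=0,
\end{aligned}\tag{3.1}
$$
where $\alpha\in[0,\frac12]$, $f(c)=\kappa c^n$ and $\kappa=kl^2\bar u^{n-1}/D_{ax}$. The steady state $\bar c$ does not depend on $\alpha$ and solves
$$
\bar c''-b\bar c'=f(\bar c),\qquad \bar c(0)-\tfrac1b\bar c'(0)=1,\qquad\bar c'(1)=0.\tag{3.2}
$$
We call $\bar c(0)$ the *set point*. It is known to the controller.

By a *rate law* we mean either a power law $\kappa c^n$ with $n,\kappa>0$, or a nondecreasing $f\in C^1[0,\infty)$ with $f(0)=0$. Since $f$ is continuous and nondecreasing, (3.1) is the gradient flow of a convex functional in $L^2(e^{-bx}dx)$. It therefore has a unique solution, which is strong for $t>0$ [11], and both (3.1) and (3.2) obey the comparison principle. Bounded nonnegative initial data give bounded nonnegative solutions.

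The constants $0$ and $1$ are a subsolution and a supersolution of (3.2), so $\bar c$ exists, is unique, and takes values in $[0,1]$. Integration gives
$$
-\bar c'(x)=\int_x^1e^{b(x-y)}f(\bar c(y))\,dy.\tag{3.3}
$$
Thus $\bar c$ is nonincreasing and $\bar c(0)>0$. We call $[\bar c(1),\bar c(0)]$ the *operating range* of $f$. By compactness and uniqueness, $\bar c\in C[0,1]$ depends continuously on $f\in C[0,1]$.

If $f\in C^1$, then $\bar c>0$ by ODE uniqueness. For $n<1$, the set $\{\bar c=0\}$, called the dead zone, may be nonempty. In this range of orders we write
$$
m=\frac{1-n}{n},\qquad\theta=\frac{\bar c^{\,1-n}}{n\kappa},\qquad\text{so that}\quad\theta'=\frac{m\,\bar c'}{f(\bar c)}\ \text{ where }\bar c>0.\tag{3.4}
$$
If $\bar c(a)=0$, then (3.3) gives $-\bar c'(x)\le(a-x)f(\bar c(x))$ for $x\le a$. Hence
$$
\theta(x)\le\tfrac m2(a-x)^2,\qquad x\le a.\tag{3.5}
$$

It follows that $q_f=f'(\bar c)$ is always a potential, where $f'(0)=\infty$ and $q_f=1/\theta$ for $n<1$. Put
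$$
h_\alpha=b(\tfrac12-\alpha),\qquad\mu_f(\alpha)=\mu(q_f,h_\alpha).
$$
We write $\mu_{n,\kappa}$ for a power law and $\mu_0$ for $f=0$. By Lemma 2.1, $\mu_{n,\kappa}(\alpha)$ is continuous in $(n,\kappa)\in(0,\infty)^2$ and tends to $\mu_0(\alpha)$ as $\kappa\to0$.

## 4 Main results

### 4.1 The measured decay rate

We first verify that $\mu_f(\alpha)$ is what a relaxation experiment measures. Without a dead zone, this is a form of the principle of linearized stability.

**Lemma 4.1.** *Let $c(\cdot,0)\ge0$ be bounded. Suppose that $c(\cdot,0)-\bar c$ does not change sign and is not almost everywhere zero on $\{\bar c>0\}$. Then*
$$
-\lim_{t\to\infty}\tfrac1t\log\|c(\cdot,t)-\bar c\|=\tfrac{b^2}4+\mu_f(\alpha).
$$

*Proof.* The function $z=e^{-bx/2}(c-\bar c)$ satisfies
$$
z_t=z_{xx}-(V+\tfrac{b^2}4)z,\qquad z_x(0,t)=h_\alpha z(0,t),\qquad z_x(1,t)=-\tfrac b2z(1,t),
$$
where $V=\int_0^1f'(\bar c+\tau(c-\bar c))\,d\tau\in[0,\infty]$. By comparison, $z$ keeps its sign and is dominated by a solution of the problem with $V=0$. Hence $z\to0$ uniformly. Therefore $V(\cdot,t)\to q_f$ pointwise, and uniformly on compact subsets of $I(q_f)$. The inequality
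$$
\tfrac12\tfrac d{dt}\|z\|^2\le-\big(\mu(V(\cdot,t),h_\alpha)+\tfrac{b^2}4\big)\|z\|^2
$$
and Lemma 2.1(a) show that the decay rate is at least the stated one.

For the converse, let $J=[0,1]$ if $\bar c>0$. If $I(q_f)=[0,a)$, let $J=[0,a']$ with $a'<a$, and impose a Dirichlet condition at $a'$. Let $\mu_J$ and $\psi\ge0$ be the principal eigenvalue and eigenfunction on $J$. Since $\psi'(a')\le0$ in the second case, integration by parts shows that $Y(t)=\int_J|z|\psi\,dx$ satisfies
$$
\dot Y\ge-\Big(\mu_J+\tfrac{b^2}4+\sup_J|V-q_f|\Big)Y.
$$
The supremum is bounded for $t\ge0$ (for $n<1$, use $V\le f(\bar c)/\bar c$) and tends to zero. For $a'$ close to $a$ we have $Y(0)>0$, and $\mu_J\to\mu_f(\alpha)$ as $a'\to a$ by Lemma 2.1. ∎

In physical units the decay rate is
$$
\lambda(\alpha)=\frac{v^2}{4D_{ax}}+\frac{D_{ax}}{l^2}\,\mu_f(\alpha),\tag{4.1}
$$
so we may treat $\mu_f(\alpha)$ as the data.

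### 4.2 Determination of a power law from two gains

We call $q_f$ a *potential of order $n$* when $f=\kappa c^n$. By (3.3), it is strictly increasing on $I(q_f)$ if $n<1$, constant if $n=1$, and strictly decreasing if $n>1$.

Equation (3.2) yields equations for the potential in which $\kappa$ does not appear. For $n<1$ and $\theta=1/q_f$,
$$
\theta''-b\theta'=m-\frac{\theta'^2}{m\theta}\qquad\text{on }I(q_f).\tag{4.2}
$$
For $n>1$ and $\eta=\log q_f$,
$$
\eta''-b\eta'=\Big(1-\frac1n\Big)e^\eta-\frac{\eta'^2}{n-1},\qquad\eta'(1)=0.\tag{4.3}
$$
We call $e^\eta$ a *potential of order $\infty$* if $\eta\in C^2[0,1]$ solves $\eta''-b\eta'=e^\eta$ with $\eta'(1)=0$. This is (4.3) with $n=\infty$. Such potentials are strictly decreasing.

**Lemma 4.2.** *Let $q_1,q_2$ be potentials of orders $0<n_1<n_2\le\infty$. Then $q_1\ne q_2$, and*
$$
q_2(x_1)>q_1(x_1)\quad\Longrightarrow\quad q_2>q_1\ \text{ on }[0,x_1].\tag{4.4}
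$$

*Proof.* If $n_1\le1\le n_2$, both claims follow from monotonicity. Otherwise put $\Delta=\eta_2-\eta_1$ if $n_1>1$, and $\Delta=\theta_1-\theta_2$ if $n_2<1$. Then $\Delta>0$ exactly where $q_2>q_1$.

Let $\xi$ be a point where both potentials are finite, $\Delta(\xi)\ge0$ and $\Delta'(\xi)=0$. At this point, (4.3) and (4.2) give, respectively,
$$
\Delta''=\Big(1-\frac1{n_2}\Big)e^{\eta_2}-\Big(1-\frac1{n_1}\Big)e^{\eta_1}+\eta_1'^2\Big(\frac1{n_1-1}-\frac1{n_2-1}\Big)>0,
$$
$$
\Delta''=m_1-m_2+\theta_1'^2\Big(\frac1{m_2\theta_2}-\frac1{m_1\theta_1}\Big)>0.
$$
In particular, $\Delta$ does not vanish identically near $0$.

Suppose that (4.4) fails. Then $\Delta$ has a positive local maximum, relative to $[0,1]$, at some $\xi\in(0,1]$.

If both potentials are finite at $\xi$, then $\Delta'(\xi)=0$; for $\xi=1$ this is the outlet condition. Hence $\Delta''(\xi)\le0$, which is a contradiction.

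The remaining case is $\theta_1(\xi)>0=\theta_2(\xi)$. By (3.5), $\theta_2(x)\le\frac{m_2}2(\xi-x)^2$ for $x\le\xi$. On the other hand, either $\xi<1$ and $\theta_1'(\xi)<0$, or $\xi=1$, $\theta_1'(1)=0$ and $\theta_1''(1)=m_1>m_2$. In both situations $\Delta(x)>\Delta(\xi)$ for $x$ slightly smaller than $\xi$, again a contradiction. ∎

The next lemma transfers a single crossing from the potentials to the eigenvalues. It is a variation-diminishing statement in the spirit of [12]. We give a variational proof, which allows singular potentials.

**Lemma 4.3.** *Let $q_1\ne q_2$ be any potentials satisfying (4.4). If $\mu(q_1,h)=\mu(q_2,h)$, then $\mu(q_1,h')<\mu(q_2,h')$ for $0\le h'<h$.*

*Proof.* Denote the common eigenvalue by $\mu_*$. By strict monotonicity, the potentials are not ordered. Hence there is $x_*\in(0,1)$ such that $q_2>q_1$ on $[0,x_*)$ and $q_2\le q_1$ on $[x_*,1]$. Since $q_2<q_1$ somewhere beyond $x_*$, both potentials are finite on $[0,x_*]$.

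For $x\le x_*$ and $\mu\le\mu_*$, define
$$
M_i(x,\mu)=\min\Big\{\int_x^1\big(\psi'^2+(q_i-\mu)\psi^2\big)dy+\tfrac b2\psi(1)^2:\ \psi(x)=1\Big\}.
$$
The form is coercive on functions with $\psi(x)=0$. Indeed, their extensions by zero are admissible for $\mu(q_i,h)$, and none of them is a ground state, so compactness gives a strict gap. Thus the minimizer exists and is unique, and $M_i$ is strictly decreasing in $\mu$.

Let $\psi_i(\cdot,\mu)$ be the minimizer for $x=0$. On $I(q_i)$ it is positive and solves $\psi_i''=(q_i-\mu)\psi_i$. Its normalized restrictions are the minimizers for the other values of $x$. The Euler–Lagrange equation gives
$$
M_i=-\psi_i'/\psi_i,\qquad M_i\big(0,\mu(q_i,h')\big)=-h'\quad(0\le h'\le h).
$$
Integrating $(\psi_1'\psi_2-\psi_1\psi_2')'=(q_1-q_2)\psi_1\psi_2$ over $[0,x_*]$, we obtain
$$
\frac{(M_2-M_1)(0,\mu)}{(\psi_1\psi_2)(x_*,\mu)}=(M_2-M_1)(x_*,\mu)+\int_0^{x_*}(q_2-q_1)\exp\Big(\int_x^{x_*}(M_1+M_2)\,dy\Big)dx.\tag{4.5}
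$$
The integral term is strictly decreasing in $\mu$.

We claim that the first term on the right is nonincreasing, that is,
$$
M_1(x_*,\mu')+M_2(x_*,\mu)\le M_1(x_*,\mu)+M_2(x_*,\mu')\qquad\text{for }\mu'<\mu.
$$
Let $\psi$ and $\chi$ be the minimizers for the two terms on the right. Use $\min(\psi,\chi)$ and $\max(\psi,\chi)$ as competitors for the two terms on the left. The sum of the gradient and boundary terms is unchanged. The remaining integrand changes by $(\mu-\mu')(\psi^2-\chi^2)\le0$ where $\psi\le\chi$, and by $(q_1-q_2)(\chi^2-\psi^2)\le0$ where $\psi>\chi$. This proves the claim.

So (4.5) is strictly decreasing in $\mu$, and it vanishes at $\mu_*$. It is therefore positive at $\mu'=\mu(q_1,h')<\mu_*$. This means $M_2(0,\mu')>-h'=M_2(0,\mu(q_2,h'))$, and hence $\mu'<\mu(q_2,h')$. ∎

**Theorem 4.4.** *Let $b>0$ and $0\le\alpha<\beta\le\frac12$.*

*(i) If $n_1<n_2$ and $\mu_{n_1,\kappa_1}(\alpha)=\mu_{n_2,\kappa_2}(\alpha)$, then $\mu_{n_1,\kappa_1}(\beta)<\mu_{n_2,\kappa_2}(\beta)$.*

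*(ii) The map $\Phi(n,\kappa)=\big(\mu_{n,\kappa}(\alpha),\mu_{n,\kappa}(\beta)\big)$ is injective on $(0,\infty)^2$.*

*(iii) Put $d_0=\mu_0(\alpha)-\mu_0(\beta)$. For every $\kappa>0$, the number $\mu_{n,\kappa}(\alpha)-\mu_{n,\kappa}(\beta)-d_0$ has the sign of $1-n$.*

*Proof.* Part (i) follows from Lemmas 4.2 and 4.3.

For (ii), it remains to show that $\mu_{n,\kappa}(\alpha)$ is strictly increasing in $\kappa$. For $n=1$ we have $\mu_{1,\kappa}=\mu_0+\kappa$. For $n\ne1$, the function $\hat c=\kappa^{1/(n-1)}\bar c$ is the steady state for the law $c^n$ with feed $\kappa^{1/(n-1)}$, and $q_f=n\hat c^{\,n-1}$. By comparison, $\hat c$ increases with the feed, so $q_f$ increases with $\kappa$ for either sign of $n-1$. Different feeds give different functions $\hat c$, and hence different potentials.

For (iii), apply (i) to the given law and to the first-order law with rate constant $\mu_{n,\kappa}(\alpha)-\mu_0(\alpha)$. ∎

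**Remark 4.1.** The test in (iii) extends to a $C^1$ law that is strictly convex or strictly concave on a nondegenerate operating range. Its potential is monotone and nonconstant, so Lemma 4.3 compares it with a constant potential. The difference $\mu_f(\alpha)-\mu_f(\beta)$ is less than $d_0$ in the convex case and greater than $d_0$ in the concave case.

### 4.3 Attainable pairs of decay rates

Keep $\alpha<\beta$ fixed. We define two functions of $\nu>\mu_0(\alpha)$.

The principal eigenvalue of $-\psi''$ on $(0,a)$, with $\psi'(0)=h\psi(0)$ and $\psi'(a)=-H\psi(a)$, is $\omega^2$, where $\omega>0$ solves
$$
\omega a=\arctan(h/\omega)+\arctan(H/\omega).\tag{4.6}
$$
Here $H=\infty$ stands for $\psi(a)=0$. Let $H$ increase from $b/2$ to $\infty$ with $a=1$, and then let $a$ decrease to $0$ with $H=\infty$. Along this path, $\omega^2$ increases continuously from $\mu(0,h)$ to $\infty$. Take the point of the path where $\omega^2=\nu$ for $h=h_\alpha$, and let $Z(\nu)$ be the value of $\omega^2$ at that point for $h=h_\beta$.

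Potentials of order $\infty$ satisfy $\eta(x)=\eta(1)+\int_x^1\int_y^1e^{b(y-r)+\eta(r)}\,dr\,dy$, so they are ordered by $\eta(1)$. Hence at most one of them, say $q$, has $\mu(q,h_\alpha)=\nu$. Put $E(\nu)=\mu(q,h_\beta)$ if it exists, and $E(\nu)=\nu$ otherwise.

**Theorem 4.5.** *The map $\Phi$ is a homeomorphism of $(0,\infty)^2$ onto*
$$
\{(\nu,\nu'):\ \nu>\mu_0(\alpha),\ \ Z(\nu)<\nu'<E(\nu)\}.
$$

*Proof.* By invariance of domain, it suffices to find the image. The first component of $\Phi$ always exceeds $\mu_0(\alpha)$.

Fix $\nu>\mu_0(\alpha)$, and let $\mathcal N$ be the set of $n$ for which $\mu_{n,\kappa}(\alpha)=\nu$ has a root $\kappa(n)$. By continuity and strict monotonicity in $\kappa$, the set $\mathcal N$ is open and $\kappa(n)$ is continuous. It contains $(0,1]$, because $q_f\ge n\kappa$ for $n\le1$.

For $n>1$, (3.2) and (3.3) give
$$
q_f(0)=n\kappa\bar c(0)^{n-1}\ge nb\,\frac{1-\bar c(0)}{\bar c(0)}.
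$$
Together, the equality and the inequality force $q_f(0)\to\infty$ as $\kappa\to\infty$. Now let $1<n_1<n_2\in\mathcal N$, and let $q_2$ be the potential for $(n_2,\kappa(n_2))$. Some potential $q_1$ of order $n_1$ has $q_1(0)\ge q_2(0)$. Then $q_1\ge q_2$ by (4.4), so $n_1\in\mathcal N$.

Thus $\mathcal N=(0,n_*)$ with $1<n_*\le\infty$. By Theorem 4.4, the function $\nu'(n)=\mu_{n,\kappa(n)}(\beta)$ is continuous and strictly increasing. It remains to compute its limits at the two ends. Along a sequence $n_j$, let $q_j$ be the potentials, and let $\psi_j,\chi_j$ be the ground states for $h_\alpha,h_\beta$. These ground states are bounded in $H^1$.

*The limit $n_j\to0$.* By Helly's theorem we may assume that the nondecreasing functions $q_j$ converge pointwise to some $q_*:[0,1]\to[0,\infty]$.

Suppose that $0<q_*(x)\le q_*(x')<\infty$ for some $x<x'$. Then, for large $j$, the functions $\theta_j$ are bounded above and away from zero on $[x,x']$. Since $m_j\to\infty$,
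$$
\frac{f_j(\bar c_j(y))}{f_j(\bar c_j(\xi))}=\Big(\frac{\theta_j(y)}{\theta_j(\xi)}\Big)^{1/m_j}\to1\qquad\text{uniformly for }\xi,y\in[x,x'].
$$
By (3.3) and (3.4), $-\theta_j'(\xi)\ge\frac12m_je^{-b}(x'-\xi)$ for large $j$. This contradicts the boundedness of $\theta_j$.

Consequently there is $a\in[0,1]$ such that $q_j\to0$ locally uniformly on $[0,a)$ and $q_j\to\infty$ on $(a,1]$. Along a subsequence, $\psi_j\to\psi$ and $\chi_j\to\chi$ uniformly. The limits have norm one and vanish on $(a,1]$ by Fatou's lemma, so $a>0$. On $[0,a)$ they satisfy their inlet conditions and the equations $-\psi''=\nu\psi$, $-\chi''=\nu'(0+)\chi$.

The weak forms of the eigenvalue equations give
$$
(h_\alpha-h_\beta)\psi_j(0)\chi_j(0)=(\nu-\nu'(n_j))\int_0^1\psi_j\chi_j\,dx.
$$
In the limit, this says that $\psi'\chi-\psi\chi'$ vanishes at $a-$. So $\psi$ and $\chi$ are principal eigenfunctions on $(0,a)$ with a common parameter $H$. If $a<1$, then $H=\infty$. If $a=1$, then $H>b/2$ because $\nu>\mu_0(\alpha)$. Hence $\nu'(0+)=Z(\nu)$.

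*The limit $n_j\to n_*$.* Now $q_j=e^{\eta_j}$ is decreasing. By monotonicity of $\mu$, it takes the value $\nu-\mu_0(\alpha)$ somewhere. Equation (4.3) gives $0\le-\eta_j'\le\int_0^1q_j$.

Suppose first that $\int_0^1q_j$ is bounded along a subsequence. Then $\eta_j$ is bounded in $C^2$ along it. A limit $\eta$ solves (4.3) with $n=n_*$ and satisfies $\mu(e^\eta,h_\alpha)=\nu$. If $n_*$ were finite, a suitable positive multiple of $e^{\eta/(n_*-1)}$ would solve (3.2) for a power law of order $n_*$ with potential $e^\eta$. This would give $n_*\in\mathcal N$, which is false. So $n_*=\infty$ and $\nu'(n_j)\to E(\nu)$.

Suppose next that $\int_0^1q_j\to\infty$. Then $\chi_j(0)\to0$. Otherwise the $H^1$ bound would give $\chi_j\ge\varepsilon$ on $[0,\varepsilon]$ along a subsequence, and hence $\nu\ge\int_0^1 q_j\chi_j^2\ge\varepsilon^3\int_0^1q_j$. Since
$$
\nu'(n_j)<\nu\le\nu'(n_j)+(h_\alpha-h_\beta)\chi_j(0)^2,
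$$
we obtain $\nu'(n_j)\to\nu$. In this case no potential $q$ of order $\infty$ has $\mu(q,h_\alpha)=\nu$, because Lemmas 4.2 and 4.3 would give $\nu'(n_j)<\mu(q,h_\beta)<\nu$. So the limit is again $E(\nu)$. ∎

### 4.4 Sharp error bounds for a general rate law

For $L>0$, let $\mathcal F_L$ be the set of $C^1$ rate laws such that $0\le f'\le L$ and $f'$ has Lipschitz constant at most $L$. This class excludes dead zones. Call $f,\tilde f\in\mathcal F_L$ *matched* if they have the same set point. Let $\operatorname{err}(f,\tilde f)$ be the maximum of $|f-\tilde f|$ over the operating range of $f$.

In this subsection, $K$ and the constants implicit in $O$ and $\asymp$ depend only on $b$ and $L$.

**Theorem 4.6.** *Let the suprema below be taken over matched pairs in $\mathcal F_L$.*

*(i) For every $N\ge1$ and any distinct gains $\alpha_1,\dots,\alpha_N\in[0,\frac12]$,*
$$
\sup\big\{\operatorname{err}(f,\tilde f):\ \mu_f(\alpha_j)=\mu_{\tilde f}(\alpha_j)\text{ for all }j\big\}\asymp N^{-2}.
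$$

*(ii) For all sufficiently small $\delta>0$,*
$$
\sup\big\{\operatorname{err}(f,\tilde f):\ |\mu_f-\mu_{\tilde f}|\le\delta\text{ on }[0,\tfrac12]\big\}\asymp\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^2.
$$

The proof uses products of solutions, as in Borg's method [3], and a smoothing argument of the kind used for Bohr's inequality. The use of Theorem 2.3 for lower bounds is standard in the theory of widths [10].

*Proof.* Since $\operatorname{err}\le L$, we may take $N$ large in the upper bounds. The potentials $q=q_f$ and $\tilde q=q_{\tilde f}$ take values in $[0,L]$, and by (3.3) they have Lipschitz constant at most $L^2$.

*Step 1: an entire function.* Let $\varphi,\tilde\varphi$ be the solutions from Theorem 2.2 for $q(1-s)$ and $\tilde q(1-s)$. Put $p(s)=(\tilde q-q)(1-s)$ and
$$
W(\mu)=(\varphi\tilde\varphi'-\varphi'\tilde\varphi)(1,\mu)=\int_0^1p\,\varphi\tilde\varphi\,ds.
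$$
Then $W$ is entire and $|W(\mu)|\le Ke^{2\sqrt{|\mu|}}$.

Let $\mu=\mu_f(\alpha)$ and $\tilde\mu=\mu_{\tilde f}(\alpha)$. Both lie in $[0,R]$, where $R=\pi^2+L$. The inlet conditions and Green's identity give
$$
W(\mu)=(\tilde\mu-\mu)\,\frac{\varphi(1,\mu)}{\tilde\varphi(1,\tilde\mu)}\int_0^1\tilde\varphi(s,\mu)\,\tilde\varphi(s,\tilde\mu)\,ds.
$$
The functions $\varphi(\cdot,\mu)$ and $\tilde\varphi(\cdot,\tilde\mu)$ are positive multiples of reflected ground states. They lie between $1/K$ and $K$, because the potentials and gains range over compact sets. If $\mu\le\tilde\mu$, Sturm comparison gives $\tilde\varphi(\cdot,\mu)\ge\tilde\varphi(\cdot,\tilde\mu)$. Exchanging $f$ and $\tilde f$ if necessary in the second estimate, we obtain
$$
|W(\mu_f(\alpha))|\le K|\mu_f(\alpha)-\mu_{\tilde f}(\alpha)|,\qquad|\mu_f(\alpha)-\mu_{\tilde f}(\alpha)|\le K\max_{[0,R]}|W|.\tag{4.7}
$$

*Step 2: propagation of smallness.* Suppose that an entire function $U$ has $N$ zeros in $[0,R]$. Dividing by the corresponding monic polynomial and applying the maximum principle gives
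$$
\max_{|\mu|\le r}|U|\le\Big(\frac{r+R}{N^2-R}\Big)^N\max_{|\mu|=N^2}|U|,\qquad r\le N^2.\tag{4.8}
$$
In case (i), $W$ vanishes at the $N$ distinct points $\mu_f(\alpha_j)$. Since $e^2/15<\frac12$, it follows that
$$
|W(\mu)|\le K2^{-N}\qquad\text{for }0\le\mu\le N^2/16.\tag{4.9}
$$

In case (ii), let $N$ be the largest integer with $\delta\le N^{-5N}$. Then $N\asymp\log(1/\delta)/\log\log(1/\delta)$. By (4.7), $|W|\le K\delta$ on the interval $\mu_f([0,\frac12])$. This interval has length at least $\frac b2\psi(0)^2\ge1/K$, where $\psi$ is the ground state for $\alpha=0$.

Let $\Pi$ be the Lagrange polynomial of $W$ at $N$ equally spaced points spanning this interval. Lagrange's formula gives $|\Pi|\le\delta N^{4N}\le N^{-N}$ for $|\mu|\le N^2$. Applying (4.8) to $W-\Pi$, we again obtain (4.9).

For both upper bounds, it remains to deduce $\operatorname{err}(f,\tilde f)=O(N^{-2})$ from (4.9).

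*Step 3: the primitive of $p$.* Extend the kernels $G(s,\cdot)$ and $\tilde G(s,\cdot)$ evenly to $[-s,s]$. Multiplying the two representations gives
$$
2(\varphi\tilde\varphi)(s,\omega^2)=1+\cos2\omega s+\int_0^sT(s,t)\cos2\omega t\,dt,
$$
$$
T(s,t)=2(G+\tilde G)(s,2t-s)+2\int_{2t-s}^sG(s,r)\,\tilde G(s,2t-r)\,dr.
$$
The kernel $T$ has Lipschitz norm at most $K$. So does the function
$$
g(t)=p(t)+\int_t^1T(s,t)\,p(s)\,ds,\qquad0\le t\le1.\tag{4.10}
$$
Extend $g$ evenly to $[-1,1]$ and by zero outside. Let $A=\int_0^1p$, and let $\sigma$ be the measure $g\,dt$ plus a point mass $2A$ at the origin. Its Fourier transform is $\hat\sigma(\xi)=4W(\xi^2/4)$, which is $O(2^{-N})$ for $|\xi|\le N/2$.

Fix a real even Schwartz function $\rho$ with $\int\rho=1$, $\rho(0)>0$ and $\operatorname{supp}\hat\rho\subset[-\frac12,\frac12]$. Put $\rho_M(t)=M\rho(Mt)$. For $M\in\{N/2,N\}$ we have $\sigma*\rho_M=O(N2^{-N})$ uniformly.

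Write $g=g(1)\mathbf 1_{[-1,1]}+g_0$, where $g_0$ is Lipschitz on $\mathbb R$. Since $g_0*\rho_M-g_0=O(N^{-1})$, we have, uniformly in $t$,
$$
2AM\rho(Mt)+g(1)\,(\mathbf 1_{[-1,1]}*\rho_M)(t)+g_0(t)=O(N^{-1}).
$$
At $t=1$ the convolution tends to $\frac12$ and $g_0$ vanishes, so $g(1)=O(N^{-1})$. Taking $t=0$ and subtracting the relations for the two values of $M$ gives $A=O(N^{-2})$. The relation for general $t$ then gives $\max|g|=O(N^{-1})$.

Let $S(t)=\sigma((-\infty,t])$ and $\Xi(t)=\mathbf 1_{t\ge0}-\int_{-\infty}^t\rho$. The function $\Xi$ is bounded and integrable, so
$$
S-S*\rho_N=\sigma*\Xi(N\,\cdot)=O\big(|A|+N^{-1}\max|g|\big)=O(N^{-2}).
$$
Moreover, $(S*\rho_N)'=\sigma*\rho_N=O(N2^{-N})$. Hence $\int_t^1g=S(1)-S(t)=O(N^{-2})$ for $t\in[0,1]$.

Put $P(t)=\int_t^1p$. Integration by parts in (4.10) gives
$$
g(t)=p(t)+T(t,t)P(t)+\int_t^1T_s(s,t)P(s)\,ds.
$$
Therefore $|P(t)|\le KN^{-2}+K\int_t^1|P|$, and Gronwall's inequality yields $P=O(N^{-2})$.

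*Step 4: return to the rate laws.* Put $B(x)=P(1-x)$, so that $B'=\tilde q-q$. Let $\tilde c$ be the steady state of $\tilde f$, and let $y=\tilde c'-\bar c'$. Differentiating (3.2) and using the equality of the set points, we find
$$
y''-by'-\tilde qy=B'\bar c',\qquad y(0)=y(1)=0.
$$
Multiplication by $y$ gives $\int_0^1(y'^2+\tilde qy^2)=\int_0^1B\,(\bar c'y)'$, so $\|y'\|=O(N^{-2})$. The identity
$$
(y'-B\bar c')'=by'+\tilde qy-B\bar c''
$$
then shows that $y'-B\bar c'$ is $O(N^{-2})$ in $H^1$. Thus $y$ and $y'$ are $O(N^{-2})$ uniformly. Finally,
$$
\tilde c-\bar c=\int_0^xy,\qquad\tilde f(\tilde c)-f(\bar c)=y'-by.
$$
As $\tilde f$ is Lipschitz, $\tilde f(\bar c)-f(\bar c)=O(N^{-2})$. This proves both upper bounds.

*Step 5: lower bounds.* Let $f_0(c)=Lc/2$, and fix a compact interval $J$ in the interior of its operating range. Divide $J$ into $N+2$ equal parts. Let $\zeta_j$ be a rescaled copy of a fixed smooth bump of height one, supported in the $j$th part. For $\max_j|\tau_j|=1$, put
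$$
f_\tau=f_0+\gamma N^{-2}\sum_{j=1}^{N+2}\tau_j\zeta_j.
$$
If $\gamma=\gamma(b,L)>0$ is small, every $f_\tau$ belongs to $\mathcal F_L$ and has an operating range containing $J$.

The set point and the $N$ rates depend continuously on $\tau$. By Theorem 2.3, they coincide for some pair $f_\tau,f_{-\tau}$. This pair has error $2\gamma N^{-2}$, which completes (i).

For (ii), let $N$ be the smallest integer with $N^{-N}\le\delta$, and take such a pair for any $N$ distinct gains. By (4.7), and by (4.8) with $r=R$,
$$
\max_{[0,1/2]}|\mu_{f_\tau}-\mu_{f_{-\tau}}|\le Ke^{2N}\Big(\frac{2R}{N^2-R}\Big)^N\le N^{-N}\le\delta
$$
when $\delta$ is small. Again $N\asymp\log(1/\delta)/\log\log(1/\delta)$. ∎

### 4.5 A sensor at the outlet

Replace the feedback term in (3.1) by $\alpha(c(1,t)-\bar c(1))$. The next result rests on the classical fact that reflecting a potential preserves the spectrum under symmetric boundary conditions. The additional point is that the reflected potential again comes from a reactor.

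**Theorem 4.7.** *Let $f=\kappa c^n$ with $n\ne1$, and assume $\bar c(1)>0$, which always holds for $n>1$. There is a $C^1$ rate law $\tilde f$ with the following properties.*

*(i) Its steady outlet concentration is $\bar c(1)$.*

*(ii) On its operating range, it is strictly concave if $n>1$ and strictly convex if $n<1$.*

*(iii) For every $\alpha\in\mathbb R$, the linearized outlet-feedback loops of $f$ and $\tilde f$ have the same eigenvalues.*

*Proof.* Put $\tilde q(x)=q_f(1-x)$. For $\gamma>0$, let $y$ solve
$$
y''-by'=\tilde qy,\qquad y(1)=0,\qquad y'(1)=-\gamma.
$$
Since $\tilde q>0$, we have $y>0$ on $[0,1)$. Set $\tilde c(x)=\bar c(1)+\int_x^1y$. As $y$ is proportional to $\gamma$ and $\bar c(1)<1$, we can choose $\gamma$ so that $\tilde c(0)+y(0)/b=1$. Define
$$
\tilde f(c)=\gamma+\int_{\bar c(1)}^c\tilde q\big(\tilde c^{-1}(r)\big)\,dr,\qquad\bar c(1)\le c\le\tilde c(0).
$$
Because $\gamma$, $\bar c(1)$ and $\tilde q$ are positive, $\tilde f$ extends to a $C^1$ rate law.

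The functions $\tilde f(\tilde c)$ and $\tilde c''-b\tilde c'=by-y'$ have the same derivative and agree at $x=1$. So $\tilde c$ is the steady state of $\tilde f$, and its potential is $\tilde q$. This proves (i). It also proves (ii), since reflection reverses the monotonicity of the potential.

Let $\varphi$ and $\tilde\varphi$ be the solutions from Theorem 2.2 for $q_f(1-s)$ and for $\tilde q(1-s)=q_f(s)$. After the substitution used in Lemma 4.1, the number $-\mu-b^2/4$ is an eigenvalue of the linearized loop for $f$ exactly when
$$
\varphi'(1,\mu)+\tfrac b2\varphi(1,\mu)=\alpha be^{b/2}.
$$
The same criterion holds for $\tilde f$ with $\tilde\varphi$. The functions $\tilde\varphi(x,\mu)$ and $\varphi(1-x,\mu)$ solve the same equation. Equating their Wronskian at $x=0$ and at $x=1$ shows that the two left-hand sides coincide. ∎

By Remark 4.1, the inlet-feedback rates at any two gains in $[0,\frac12]$ do distinguish $f$ from $\tilde f$.

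## 5 Numerical example

Take the transport parameters of [1]: $l=1\ \mathrm m$, $v=0.01\ \mathrm{m\,s^{-1}}$ and $b=4$. Use the gains $0$ and $\frac12$. The values below come from (4.1) and the scalar equation (4.6); no PDE simulation is involved.

Without reaction, $\mu_0(0)\approx2.961$ and $\mu_0(\frac12)\approx1.160$. The corresponding rates are $0.0174\ \mathrm s^{-1}$ and $0.0129\ \mathrm s^{-1}$, in agreement with [2, Table 1]. Their difference, about $0.0045\ \mathrm s^{-1}$, is the threshold in Theorem 4.4(iii). Whatever $k$ and $\bar u$ are, $\lambda(0)-\lambda(\frac12)$ lies above it for $n<1$ and below it for $n>1$.

Suppose, for instance, that $\lambda(0)=0.0300\ \mathrm s^{-1}$, so that $\nu=8$. Then (4.6) gives $H=\infty$, $a\approx0.773$ and $Z(8)\approx4.13$. As $n$ runs through $(0,1]$, the second rate $\lambda(\frac12)$ increases strictly from about $0.0203\ \mathrm s^{-1}$ to about $0.0255\ \mathrm s^{-1}$. By Theorem 4.5, a value below this interval is incompatible with every power law.

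The finite-horizon estimates in [1, Table 1] cannot serve as data for this inversion. They lie below $v^2/(4D_{ax})=0.01\ \mathrm s^{-1}$, so by (4.1) they are not the asymptotic rates.

## 6 Conclusion

For a DFTR with known transport parameters and feed, two exact inlet-feedback decay rates determine a power law of any positive order. The inverse map is continuous, and the monotonicity in Theorem 4.4 reduces its evaluation to two nested scalar equations.

For laws in $\mathcal F_L$ with a known set point, $N$ exact rates give accuracy of order $N^{-2}$ on the operating range, wherever the gains are placed in $[0,\frac12]$. With noisy rates the accuracy is only logarithmic, so a parametric assumption is valuable in practice.

We have not addressed the case of an unknown dispersion coefficient. In particular, we do not know whether three gains determine $n$, $k$ and $D_{ax}$ together.
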